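\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\bK}{\bar K}
\newcommand{\vt}{\vartheta}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{A note on boundary kernels and the third order minimax risk in distribution function estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The choice among the boundary kernels of Tenreiro (2015, arXiv:1501.04206) affects the mean integrated squared error (MISE) of a distribution function estimator at the order $n^{-5/3}$. We find how well any estimator can perform at this order. For distribution functions on $[0,1]$ with $\int (F'')^2\le Q$, where $Q$ is fixed and known, the minimax excess MISE over the empirical distribution function is
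$$-\frac{2h_*}{\pi n}+\big(1-\gamma(Q)\big)\frac{h_*^2}{n}+o(n^{-5/3}),\qquad h_*=\Big(\frac{2}{3\pi Qn}\Big)^{1/3},$$
with an explicit increasing function $\gamma(Q)>2.73$. For linear estimators, $\gamma(Q)$ is replaced by zero. The linear optimum forces a unique limiting boundary kernel. This kernel is signed, has unbounded support and satisfies Tenreiro's enlarged moment condition, but it is not of second order.

\bigskip
\noindent{\sc Keywords:} Distribution function estimation; boundary kernels; third order minimax risk.

\bigskip
\noindent AMS 2020 {\sc subject classifications:} 62G05, 62G20, 62C20
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $[0,1]$ and distribution function $F$. The kernel estimator of Nadaraya (1964) averages the values $\bK((x-X_i)/h)$, where $\bK(u)=\int_{-\infty}^uK$ and $K$ is a symmetric density on $[-1,1]$. Its bias is of order $h$ near an endpoint at which $f$ is positive. Tenreiro (2013) corrects this by using, at $x=\alpha h$ with $0<\alpha<1$, a second order kernel $K^L(\cdot;\alpha)$ carried by $[-1,\alpha]$, and its mirror image at the right endpoint. Tenreiro (2015) shows that unit mass is unnecessary. His weaker moment condition can be written, in terms of the integrated kernel, as
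\begin{equation}\label{C2}
\int_0^\infty \bK^L(\alpha-t;\alpha)\,dt=\alpha .
\end{equation}

For twice continuously differentiable $F$, and under an integrability condition, all these kernels lead to the same MISE up to the order $n^{-4/3}$ when $h\asymp n^{-1/3}$. They separate at the next order. If their $L^1$ norms are bounded in $\alpha$, integration of Theorem 1 of Tenreiro (2015) shows that the part of the MISE which depends on $K^L$ is
$$-\frac{h^2}{n}\{f(0)+f(1)\}\int_0^1\nu_L+\frac{h^4\cdot h}{4}\{f'(0)^2+f'(1)^2\}\int_0^1\mu_L^2+o(n^{-5/3}),$$
where $\mu_L$ and $\nu_L$ are the bias and variance coefficients of that theorem. To know how far boundary correction can be taken, one therefore needs a lower bound that is exact at the order $n^{-5/3}$.

We are not aware of such a bound in the literature. Other treatments of the boundary, such as Kol\'a\v cek and Karunamuni (2012), Mombeni et al.\ (2021) and Lafaye de Micheaux and Ouimet (2020), study particular estimators. The closest work is that of Golubev and Levit (1996) and Efromovich (2001), who obtained exact second order minimax terms by developing the method of Pinsker (1980). The $n^{-4/3}$ term below is of their type and is not claimed as new. In the Gaussian sequence model, Allard (2025) adds a further term to Pinsker's theorem when that term dominates his bound on the gap between the linear and nonlinear risks. In our problem the gap turns out to have the same order as the boundary term, so it has to be computed.

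Fix $Q>0$, and let $\mathcal F_Q$ be the set of distribution functions whose density is absolutely continuous on $[0,1]$ with $\int_0^1 f'^2\le Q$. Nothing is assumed at the endpoints. We measure an estimator $\hat F$ by its worst excess MISE over the empirical distribution function,
$$\Delta_n(\hat F)=\sup_{F\in\mathcal F_Q}\Delta_n(\hat F;F),\qquad
\Delta_n(\hat F;F)=\E_F\int_0^1(\hat F-F)^2-\frac1n\int_0^1F(1-F).$$
Our aim is to evaluate $\inf\Delta_n(\hat F)$ with error $o(n^{-5/3})$. Section \ref{secb} does this for linear estimators and identifies the optimal boundary kernel. Section \ref{secg} contains the main result, for arbitrary estimators. Section \ref{secc} compares the constants, and Section \ref{secp} gives the proofs.

\section{Boundary behaviour}\label{secb}

Call an estimator linear if it has the form $\hat F_G(x)=n^{-1}\sum_iG(x,X_i)$, where $G\in L^2([0,1]^2)$ may depend on $n$ and $Q$. This covers the boundary kernel estimators above with any nonrandom bandwidth. Let $N>1$ solve $\sum_{k\ge1}(N^2-k^2)_+=nQ/\pi^2$. Put $h_*=(2/(3\pi Qn))^{1/3}$ and
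$$\lambda_k=\Big(1-\frac{k^2}{N^2}\Big)_+,\qquad
G_*(x,y)=x+\sum_{k\ge1}\lambda_k\frac{2\sin(\pi kx)\cos(\pi ky)}{\pi k}.$$
The $\lambda_k$ are Pinsker's weights. They correspond to the kernel $K_*(u)=2(\sin u-u\cos u)/(\pi u^3)$.

\begin{theorem}\label{thlin}
Let $Q>0$ be fixed.

a) For every linear estimator, with a remainder that does not depend on $G$,
$$\Delta_n(\hat F_G)\ge-\frac{2h_*}{\pi n}+\frac{h_*^2}{n}+\frac1n\iint(G-G_*)^2+o(n^{-5/3}).$$

b) If $G$ is obtained from $G_*$ by replacing $\lambda_k$ with $\lambda_k+(1-\lambda_k)/(k\sqrt N)$ for $k<N$, then
\begin{equation}\label{linopt}
\Delta_n(\hat F_G)=-\frac{2h_*}{\pi n}+\frac{h_*^2}{n}+o(n^{-5/3}).
\end{equation}

c) Every sequence $G=G_n$ that satisfies (\ref{linopt}) obeys
$$G_n(\alpha h_*,th_*)\to\bK_*^L(\alpha-t;\alpha):=\bK_*(\alpha-t)-\bK_*(-\alpha-t)$$
in $L^2$ on bounded sets of points $(\alpha,t)\in[0,\infty[^2$.
\end{theorem}

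\begin{remark}
The limit in c) is the reflection of $K_*$, a device familiar from Schuster (1985). Since $K_*$ is even and integrates to one, the limit satisfies (\ref{C2}) for all $\alpha>0$. Its mass $2\bK_*(\alpha)-1$ tends to zero with $\alpha$, as does the mass of the kernel $K_3^L$ proposed by Tenreiro (2015). Thus optimality at the order $n^{-5/3}$ selects a boundary kernel which obeys the enlarged condition and is not of second order. Unlike $K_3^L$, it takes negative values and has unbounded support.
\end{remark}

\section{Global behaviour}\label{secg}

Nonlinear estimators do better than (\ref{linopt}). The exact improvement is given by
$$\gamma(Q)=\frac{30}{7}\bigg(1+\sqrt{\frac{107}{315}}\bigg)^2-8+2\sum_{m=1}^\infty\bigg(\sqrt{9+\frac{4Q}{5\pi^2m^2}}-3\bigg).$$

\begin{theorem}\label{thmain}
Let $Q>0$ be fixed.

a) There are estimators $\hat F_n$, depending on $Q$, which are continuous distribution functions on $[0,1]$ for every sample and satisfy
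$$\Delta_n(\hat F_n)\le-\frac{2h_*}{\pi n}+\big(1-\gamma(Q)\big)\frac{h_*^2}{n}+o(n^{-5/3}).$$

b) With the infimum taken over all estimators,
$$\inf_{\hat F}\Delta_n(\hat F)\ge-\frac{2h_*}{\pi n}+\big(1-\gamma(Q)\big)\frac{h_*^2}{n}+o(n^{-5/3}).$$
This remains true if $\mathcal F_Q$ is restricted to infinitely differentiable densities with values in $[1/2,3/2]$.
\end{theorem}

\begin{remark}
The dependence of $\gamma$ on $Q$ has no counterpart in the usual Gaussian sequence model. If the cosine coefficients of $f$ range over the ellipsoid and are observed with independent $N(0,1/n)$ errors, a change of scale shows that $n\inf\Delta_n$ is a function of $nQ$ alone. The coefficient of $h_*^2/n$ then cannot depend on $Q$. For a sample, the local noise level is $f$ itself. This couples the $m$th cosine coefficient of $f$ to the $m$th spatial harmonic of its high frequency energy, and the coupling produces the $m$th term of the series.
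\end{remark}

\begin{remark}
The estimator in a) comes from a minimax theorem. We do not give it in closed form, and we do not address adaptation to unknown $Q$.
\end{remark}

\section{Comparison of the constants}\label{secc}

Suppose that $F$ is twice continuously differentiable with $\int f'^2=Q$. By Theorem 2 of Tenreiro (2015), a boundary kernel estimator with its optimal bandwidth gains $(c_K+o(1))Q^{-1/3}n^{-4/3}$ over the empirical distribution function, where
$$c_K=\tfrac34\Big(2\int_{-1}^1uK\bK\Big)^{4/3}\Big(\int_{-1}^1u^2K\Big)^{-2/3}.$$
This is $0.359$ for the Epanechnikov kernel and $0.361$ for the uniform kernel. The minimax value is $(2/\pi)(2/(3\pi))^{1/3}\approx0.380$. At the second order, these estimators are therefore about five per cent short of the best uniform gain, and the loss is due to the interior kernel.

At the third order, the coefficient of $h_*^2/n$ is $+1$ for the best linear estimator. For the best of all estimators it is about $-1.78$, $-2.26$ and $-5.71$ when $Q=1$, $12$ and $100$, respectively. (The Beta$(2,2)$ density has $\int f'^2=12$.) As $Q\to0$, the coefficient increases to about $-1.737$. For every $Q$, then, the two optimal third order terms have opposite signs.

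\section{Proofs}\label{secp}

The proof of Theorem \ref{thmain} borrows two classical ideas. One is the risk identity of Stein (1981). The other is integration by parts against a prior, as in the van Trees inequality (Gill and Levit, 1995). The functional $\cJ_m$ below comes from the link between Bayes risk and Fisher information exploited by Brown (1971), Levit (1980) and Bickel (1981). The versions we need for sampling from a density are proved here.

\head{Notation.} Constants $C$ do not depend on $n$ or $F$. Integrals without limits are over $[0,1]$. Let $\varphi_k(x)=\sqrt2\cos(\pi kx)$, $\psi_k(x)=\int_0^x\varphi_k$, $\theta_k=\int f\varphi_k$ and $Y_k=n^{-1}\sum_i\varphi_k(X_i)$, for $k\ge1$. Put $\theta_0=0$, $u_k=k/N$ and
$$\vt_k=\sqrt n\,u_k\theta_k,\qquad\xi_k=\sqrt n(Y_k-\theta_k),\qquad Z_k=\sqrt n\,u_kY_k=\vt_k+u_k\xi_k .$$
As $\int f'^2=\pi^2\sum k^2\theta_k^2$, the class $\mathcal F_Q$ is given by $f\ge0$ and $\sum\vt_k^2\le\Lambda:=\sum\lambda_k$. On this class, $f$ and $|\theta|_1=\sum|\theta_k|$ are bounded, and
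\begin{equation}\label{tail}
\textstyle\sum_{k>p}|\theta_k|\le\pi^{-1}\sqrt{Q/p}.
\end{equation}
The covariance of $\xi_k$ and $\xi_l$ is
$$\Gamma_{kl}=\delta_{kl}+\Theta_{kl}-\theta_k\theta_l,\qquad\Theta_{kl}=(\theta_{|k-l|}+\theta_{k+l})/\sqrt2 .$$
The trapezoidal rule gives $\Lambda=2N/3-1/2+O(1/N)$ and $\Lambda':=\sum\min(1,u_k^{-2})=2N-1/2+O(1/N)$. Since $N^2\Lambda=nQ/\pi^2$, we get $N=1/(\pi h_*)+1/4+O(1/N)$. In particular $n\asymp N^3$, and
\begin{equation}\label{EM}
-\frac{\Lambda'}{\pi^2nN^2}=-\frac{2h_*}{\pi n}+\frac{h_*^2}{n}+o(n^{-5/3}).
\end{equation}
By Parseval's identity, the estimator $\hat F=x+\sum l_kY_k\psi_k$ has
\begin{equation}\label{weights}
\pi^2nN^2\Delta_n(\hat F;F)=\sum_k\big\{(1-l_k)^2u_k^{-4}\vt_k^2-(1-l_k^2)u_k^{-2}\Gamma_{kk}\big\}.
\end{equation}
Because $(1-\lambda_k^2)u_k^{-2}=\lambda_k+\min(1,u_k^{-2})$, this gives
\begin{equation}\label{star}
\pi^2nN^2\Delta_n(\hat F_{G_*};F)=-\Lambda'-s(\theta)+O(|\theta|_1),\quad
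s(\theta)=\Lambda-\sum_k\vt_k^2\min(1,u_k^{-4})\ge0 .
\end{equation}

\head{Proof of Theorem \ref{thlin}:}
a) Let $\theta_k=\pm\sqrt{s_k}$ with independent fair signs, where $s_k=\lambda_k/(nu_k^2+\lambda_k)$. Then $|\theta|_1=O(N^{-1/2}\log N)$ and $\Lambda-\sum\vt_k^2=\sum\lambda_ks_k=O(1/N)$. Hence $F\in\mathcal F_Q$ for large $n$. If $G(x,\cdot)=g_0+\sum g_k\varphi_k$, the average mean squared error at $x$ is
$$(g_0-x)^2+\sum_k\big\{s_k(g_k-\psi_k(x))^2+n^{-1}(1-s_k)g_k^2\big\}.$$
This is smallest at $G=G_*$, and every $g_k^2$ has coefficient at least $1/n$. Integrate in $x$ and use (\ref{star}) and (\ref{EM}).

b) Let $\epsilon_k=1/(k\sqrt N)$, so that $|\theta_k|\le C\epsilon_k|\vt_k|$. By (\ref{tail}), the right side of (\ref{weights}) is at most
$$-\Lambda'+\sum_{k<N}\epsilon_k\big(C+C|\vt_k|-\vt_k^2\big)+CN^{-1/2}\le-\Lambda'+CN^{-1/2}\log N .$$
Part a) gives the reverse inequality.

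c) By a), $\iint(G_n-G_*)^2=o(h_*^2)$. Moreover $G_*(\alpha h_*,th_*)$ is, up to $\alpha h_*$, a Riemann sum. It converges locally uniformly to $(2/\pi)\int(1-u^2)u^{-1}\sin(\alpha u)\cos(tu)\,du$. This is the stated limit, since $K_*(v)=\pi^{-1}\int(1-u^2)\cos(uv)\,du$.\done

\head{Preliminaries to Theorem \ref{thmain}.}
Write an arbitrary estimator with finite risk as $x+\sum(\lambda_kY_k+u_k\delta_k/\sqrt n)\psi_k$. Its loss, multiplied by $\pi^2nN^2$, is $\sum(\delta_k-R_k)^2$, where $R_k=\sqrt n(\theta_k-\lambda_kY_k)/u_k$. Given a prior on $\mathcal F_Q$, let $\E$ refer to the joint law of $F$ and the sample $X$. By (\ref{star}),
\begin{equation}\label{bayes}
\pi^2nN^2\inf_{\hat F}\E\Delta_n(\hat F;F)=-\Lambda'-\E s(\theta)-\cG+O(\E|\theta|_1),\quad
\cG=\sum_k\E\big(\E[R_k|X]\big)^2 .
\end{equation}

From now on vectors have $d=\lceil N\rceil-1$ coordinates, unless stated otherwise, and $e_k$ are the coordinate vectors. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable or vector. Let $U=\mathrm{diag}(u_k)$. The letter $\lambda$ denotes both the function $1-u^2$ and the matrix $I-U^2$. Then
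$$R=Z-U^{-1}\xi=\vt-\lambda U^{-1}\xi .$$

Let $b\in C^1[0,1]$. Put $A_0(b)=\sqrt2\,\mathrm{diag}(b(u_k))$. For $m\ge1$, let $A_m(b)$ have the entry $b(u_k)$ at $(k,k+m)$ and at $(k+m,k)$, and zeros elsewhere. Define
$$S_m(b)=\frac{Z^TA_m(b)Z-\tr A_m(b)}{2\sqrt N},\qquad D_m(b)=\nabla S_m(b)=\frac{A_m(b)Z}{\sqrt N}.$$
Let $\rho_m=\sqrt{3Q}/(2\pi m)$ for $m\ge1$. Terms containing $\rho_0$ are understood to be zero. We have
\begin{equation}\label{rho}
l\theta_l/(m\sqrt2)=\rho_mN^{-1/2}\vt_l\,(1+O(1/N)).
\end{equation}
For fixed $m$ and $b$, and for $B=A_m(b)$ or $B=U^{-1}A_m(b)U$, it follows that
\begin{equation}\label{trace}
\tr B(\Gamma-I)=2\sqrt N\rho_m\vt_m\textstyle\int b+O(1).
\end{equation}
In the second case we used $(k+m)/k+k/(k+m)=2+O(k^{-2})$. Finally, set $\varepsilon=|\theta|_1+N^{-1/2}$.

\begin{lemma}\label{lem1}
The following hold uniformly in $F\in\mathcal F_Q$.

a) $\|\Gamma-I\|\le C|\theta|_1$. If $M=U^{-1}\Gamma U=\Gamma+M'$, the $k$th row of $M'$ has norm at most $C/k$. In particular $\|M\|\le C$.

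b) For fixed $q\ge2$, $m$ and $b$, and nonrandom $x$ and $B$,
$$\|x^T\xi\|_q\le C|x|,\quad\|\xi^TB\xi-\tr B\Gamma\|_q\le C\sqrt N\|B\|,\quad\Big\|\sum_k|D_m(b)_k|/k\Big\|_q\le C\varepsilon .$$
\end{lemma}

\noindent\textbf{Proof:}
For a), bound the row sums of $\Gamma-I$. Then use $M'_{kl}=k^{-1}(l-k)\Gamma_{kl}$ and $\sum l^2\theta_l^2\le C$.

For b), write $\xi=n^{-1/2}\sum\eta_i$, where the $\eta_i$ are independent and centred, with covariance $\Gamma$ and $|\eta_i|^2\le8N$. The first bound is Rosenthal's inequality. The centred diagonal part of $n^{-1}\sum_{i,j}\eta_i^TB\eta_j$ has norm at most $CN\|B\|/\sqrt n$. The rest is a martingale with increments $n^{-1}\sum_{i<j}\eta_i^T(B+B^T)\eta_j$. By Rosenthal's inequality given $\eta_j$, each increment has norm at most $C\sqrt{N/n}\,\|B\|$. Burkholder's inequality gives the second bound. The third follows from $N^{-1/2}|Z_k|/k\le C|\theta_k|+N^{-3/2}|\xi_k|$.\done

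\begin{lemma}\label{lem2}
Fix $m\ge0$. Let each $W_j$, $j=1,2$, be either $S_m(b_j)$ or, if $m\ge1$, $Z_m$. In the latter case put $b_j=0$. Let $\phi=\phi(W)$, where $\phi$ is smooth and bounded together with its first two derivatives. Up to errors $O(\varepsilon)$, uniformly on $\mathcal F_Q$,
\begin{align}
\E_F[\phi R_m]&=\E_F\Big[\phi Z_m-\sum_j\partial_j\phi\,\big(e_m^TM\nabla W_j+\rho_m{\textstyle\int}u^2b_j\big)\Big]\quad(m\ge1),\label{st1}\\
\E_F[\phi D_m(b)^TR]&=\E_F\Big[2\phi\big(S_m(b)-\rho_mZ_m{\textstyle\int}b\big)-\sum_j\partial_j\phi\,D_m(b)^TM\nabla W_j\Big],\label{st2}\\
\E_F[\phi S_0(1)]&=\frac1{\sqrt{2N}}\E_F\Big[\phi\,(|\vt|^2-\Lambda)+\sum_j\partial_j\phi\,(Z+\vt)^TU\Gamma U\nabla W_j\Big].\label{st3}
\end{align}
\end{lemma}

\noindent\textbf{Proof:}
Let $\eta=\eta_1$. The vector $Z^-=Z-n^{-1/2}U\eta$ is independent of $X_1$, and a superscript minus will denote evaluation at $Z^-$. By symmetry of the sample, a vector function $g$ of $Z$ satisfies
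\begin{equation}\label{loo}
\E_F[g^T\xi]=\sqrt n\,\E_F[(g-g^-)^T\eta].
\end{equation}
We have
$$W_j-W_j^-=n^{-1/2}\eta^TU\nabla W_j^-+t_j,\qquad t_j=\frac{\eta^TUA_m(b_j)U\eta}{2n\sqrt N},\qquad|t_j|\le CN^{-5/2}.$$
The variable $z=1+|Z^-|/\sqrt N$ has bounded moments. Also $|W-W^-|\le Cz/N$ and $\E_F[|W-W^-|^2\,|\,Z^-]\le Cz^2/n$. If $x$ is a function of $Z^-$ with $|x^T\eta|\le CzN$, Taylor's formula therefore gives
\begin{equation}\label{taylor}
\sqrt n\,\E_F[(\phi-\phi^-)x^T\eta]=\sum_j\E_F\big[\partial_j\phi^-\big(x^T\Gamma U\nabla W_j^-+\sqrt n\,t_jx^T\eta\big)\big]+O(N^{-1/2}).
\end{equation}

For (\ref{st1}), take $x=U^{-1}e_m$. Since
$$\E_F[\eta_m\eta_k\eta_l]=2^{-1/2}(1_{|k-l|=m}+1_{k+l=m})+O(|\theta|_1)$$
for the coordinates of $\eta$, we get $\sqrt n\,\E_F[t_jx^T\eta]=\rho_m\int u^2b_j+O(\varepsilon)$.

For (\ref{st2}), apply (\ref{loo}) to $g=\phi U^{-1}D_m(b)$. One resulting term is (\ref{taylor}) with $x=U^{-1}D_m(b)^-$. There $\sqrt n|t_jx^T\eta|\le C\sum_k|D_m(b)^-_k|/k$, whose mean is $O(\varepsilon)$. The other term is $N^{-1/2}\E_F[\phi\,\eta^TU^{-1}A_m(b)U\eta]$. In it we replace $\phi$ by $\phi^-$, at cost $O(N^{-1/2})$, and use (\ref{trace}). The trace of $A_m(b)$ cancels against the one in $D_m(b)^TZ=2S_m(b)+N^{-1/2}\tr A_m(b)$.

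For (\ref{st3}), note that $\sqrt{2N}S_0(1)=|\vt|^2-\Lambda+(Z+\vt)^TU\xi-\tr U^2$. Argue in the same way with $g=\phi U(Z+\vt)/\sqrt{2N}$, using $\tr U^2(\Gamma-I)=O(1)$.

In all three formulas, the final replacement of $Z^-$ by $Z$ and of $\vt_m$ by $Z_m$ costs $O(N^{-1/2})$.\done

\medskip
These identities reduce the problem to a sequence of two-dimensional ones. For $m\ge1$, put $\bar\lambda=\sqrt{15/8}\,\lambda$, which has unit norm in $L^2[0,1]$. Put also $c_m=\sqrt{16/15}\,\rho_m$, so that $c_m^2=4Q/(5\pi^2m^2)$. Define
$$w_m=\begin{pmatrix}Z_m\\ \{S_m(\bar\lambda)-\rho_mZ_m\int(1+\lambda)\bar\lambda\}/\sqrt2\end{pmatrix},\quad
J_m=\Big(e_m,\ \frac{D_m(\bar\lambda)}{\sqrt2}\Big),\quad
B_m=\begin{pmatrix}1&0\\c_m&2\end{pmatrix}.$$
For $m=0$, choose orthonormal $g_1,g_2\in C^1[0,1]$ and define
$$w_0=(S_0(g_1),S_0(g_2))^T/\sqrt2,\qquad J_0=(D_0(g_1),D_0(g_2))/\sqrt2,\qquad B_0=2I .$$

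Call a sequence of priors \emph{regular} if $\E|\theta|_1\to0$, if $\E(\Lambda-|\vt|^2)=o(\sqrt N)$, and if $\E|Z_m|$ and $\E|S_m(b)|$ are bounded for each fixed $m$ and $b$. For random quantities under a sequence of priors, $O(1)$ and $o(1)$ will mean boundedness and convergence to zero in every $L^q$, $q<\infty$. Put $\beta=1-\lambda^2=u^2(1+\lambda)$.

\begin{lemma}\label{lem3}
Let the priors be regular. Let $\delta=\sum_{m=0}^pJ_m\phi_m(w_m)$, where the $\phi_m:\R^2\to\R^2$ are smooth with compact support. Then
\begin{equation}\label{key}
2\E[\delta^TR]-\E|\delta|^2=\sum_{m=0}^p\E\big[2\phi_m^TB_mw_m-|\phi_m|^2-2\dv\phi_m\big]+o(1).
\end{equation}
If $g_1=1$, then for scalar $\phi=\phi(w_0)$, smooth with compact support,
\begin{equation}\label{constraint}
\E[\phi\,w_{0,1}]=\tfrac12\textstyle\sum_j\E[\partial_j\phi]\int\beta g_j+o(1).
\end{equation}
\end{lemma}

\noindent\textbf{Proof:}
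Let $B$ be a bounded band matrix of fixed width. Suppose that $B_{k,k+j}=b^{(j)}(u_k)+o(1)$ uniformly, with continuous $b^{(j)}$, apart from boundedly many corner entries. Then, up to $o(1)$,
\begin{equation}\label{lln}
N^{-1}Z^TBZ=\textstyle\int b^{(0)},\qquad N^{-1}\vt^TBZ=N^{-1}\vt^TB\vt=\int\lambda b^{(0)} .
\end{equation}
The first relation follows from $N^{-1/2}S_m(b)=o(1)$ by uniform approximation. Corner entries are controlled by taking $m=0$ and $b\ge0$ concentrated near the endpoints. The other relations follow from the first and Lemma \ref{lem1}.

Consequently $J_m^TJ_{m'}=\delta_{mm'}I+o(1)$. By Lemma \ref{lem1}, we may replace $M$ by $I$ in (\ref{st2}), and $\Gamma$ by $I$ in (\ref{st3}). The latter gives (\ref{constraint}). In (\ref{st1}) the matrix $M'$ does contribute, because (\ref{rho}) gives, for fixed $m$,
\begin{equation}\label{row}
M'^Te_m=\rho_mN^{-1/2}A_m(1)\vt+o(1).
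\end{equation}
Thus $e_m^TMe_m=1+o(1)$ and $e_m^TMD_m(b)=2\rho_m\int\lambda b+o(1)$. For $W=(Z_m,S_m(\bar\lambda))$, the derivative in (\ref{st1}) becomes $\partial_{W_1}+\rho_m(\int(1+\lambda)\bar\lambda)\,\partial_{W_2}$. This is the first partial derivative in the coordinates $w_m$. Rewriting (\ref{st2}) in these coordinates too, we obtain
$$\E[R^TJ_m\phi_m]=\E[\phi_m^TB_mw_m-\dv\phi_m]+o(1)$$
for every $m\ge0$, and (\ref{key}) follows.\done

\medskip
For a positive definite $2\times2$ matrix $\Sigma$, let
$$\cJ_m(\Sigma)=\tr\big(B_m\Sigma B_m^T+\Sigma^{-1}-2B_m\big).$$
Put $\beta_1=\int\beta=7/15$, $\beta_2=\int\beta^2=107/315$, $\sigma=(\beta_2-\beta_1^2)^{1/2}$ and $g_*=(\beta-\beta_1)/\sigma$. Define
$$\Sigma_0=\frac12\begin{pmatrix}\beta_1&\sigma\\ \sigma&(\sigma^2+\sqrt{\beta_2})/\beta_1\end{pmatrix},\qquad
\Sigma_m=(B_m^TB_m)^{-1/2}\ \ (m\ge1),\qquad P_m=\Sigma_m^{-1}.$$
We have $\det(2\Sigma_0)=\sqrt{\beta_2}$. For $m\ge1$, $(\tr P_m)^2=\tr B_m^TB_m+2\det B_m=9+c_m^2$. Therefore
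$$\cJ_0(\Sigma_0)=\frac{2(1+\sqrt{\beta_2})^2}{\beta_1}-8,\qquad\cJ_m(\Sigma_m)=2\big(\sqrt{9+c_m^2}-3\big)\quad(m\ge1),$$
and these numbers add up to $\gamma(Q)$. Note also that $|P_me_2|=2$ for all $m\ge0$.

\head{Proof of Theorem \ref{thmain}.a):}
We use the minimax theorem of Fan (1953) in the following form. If a real function is convex and lower semicontinuous in a variable from a compact convex set, and affine in a variable from a convex set, then $\min\sup=\sup\min$. The $[0,1]$-valued estimators form a weakly compact convex subset of $L^2([0,1]^{n+1})$. Hence $\inf\Delta_n$ is the supremum of the Bayes values over finitely supported priors.

Projecting an estimate on the nondecreasing $[0,1]$-valued functions does not increase its loss. Linear interpolation on a grid of mesh $n^{-4}$, with values $0$ and $1$ at the endpoints, then changes the loss by $O(n^{-2})$.

In view of (\ref{EM}) and (\ref{bayes}), it is enough to prove the following, also along subsequences: if $\cG+\E s(\theta)$ is bounded, then the priors are regular and $\liminf\cG\ge\gamma(Q)$.

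For every statistic $\delta$, with any number of coordinates,
\begin{equation}\label{cs}
|\E[\delta^TR]|\le\sqrt{\cG}\,\|\delta\|_2,\qquad\cG\ge2\E[\delta^TR]-\E|\delta|^2 .
\end{equation}
Taking $\phi=\tanh Z_m$ in (\ref{st1}) shows that $\E|Z_m|$ is bounded. Taking $\phi=\tanh S_m(b)$ in (\ref{st2}) then does the same for $\E|S_m(b)|$. Since $|\vt_m|\le\E_F|Z_m|$, (\ref{tail}) gives $\E|\theta|_1\to0$.

Next take $\delta_k=Z_k$ for $d<k\le d+N^{2/3}$, and $\delta_k=0$ otherwise. Let $y$ be the sum of $\E\vt_k^2$ over these $k$. Here $R_k=\vt_k/u_k^2$, so (\ref{cs}) gives $y\le C(y+N^{2/3})^{1/2}$, that is, $y=O(N^{1/3})$. For larger $k$ we have $1-u_k^{-4}\ge N^{-1/3}/C$. Hence
$$0\le\E(\Lambda-|\vt|^2)\le y+CN^{1/3}\E s(\theta)=O(N^{1/3}),$$
and the priors are regular.

Apply (\ref{key}) with $(g_1,g_2)=(1,g_*)$ and $\phi_m(w)=\chi(w/T)(B_m-P_m)w$. Here $\chi$ is smooth with compact support, $0\le\chi\le1$, and $\chi=1$ on the unit disc. The $m$th integrand is at least
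$$\chi(w_m/T)\big(|B_mw_m|^2-|P_mw_m|^2\big)+2\tr(P_m-B_m)-C1_{|w_m|>T},$$
with $C$ independent of $T$. The last term has mean $O(1/T)$. For $m\ge1$ the first term vanishes and the second is $\cJ_m(\Sigma_m)$.

For $m=0$, the equality $|P_0e_2|=2$ gives $|B_0w|^2-|P_0w|^2=w_1\,a^Tw$ for some $a\in\R^2$. By (\ref{constraint}), the first term has mean
$$a^T\Sigma_0e_1+O(1/T)+o(1)=\tr(B_0\Sigma_0B_0^T-P_0)+O(1/T)+o(1).$$
Letting $T\to\infty$, we obtain $\liminf\cG\ge\sum_{m\le p}\cJ_m(\Sigma_m)$ for every $p$.\done

\head{Proof of Theorem \ref{thmain}.b):}
By (\ref{EM}) and (\ref{bayes}), it suffices to construct regular priors with $s(\theta)=0$ for which $\limsup\cG$ exceeds $\gamma(Q)$ by as little as we wish. We shall give $w_m$ approximately the covariance $\Sigma_m$, and then show that $\E[R|X]$ is approximately of the form $\sum J_mC_mw_m$.

\step{Step 1. The prior.}
Fix an integer $p\ge Q$ and a large $T$. Fix $g_2\in C^1$ with compact support in $]0,1[$, $\int g_2=0$ and $\int g_2^2=1$. Let $g_1$ be $\lambda^2-g_2\int\lambda^2g_2$, normalised in $L^2$. Let $b_0$ be $g_2/\lambda$, also normalised, so that $\int b_0\lambda=0$.

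Take $\theta_k=0$ for $k>d$, and $\vt=\lambda^{1/2}\zeta$ with $\zeta$ on the ellipsoid $\mathcal E=\{\zeta^T\lambda\zeta=\Lambda\}$. Then $s(\theta)=0$. Let $\varsigma$ be the measure on $\mathcal E$ for which Lebesgue measure at the point $\varrho\zeta$ is $\varrho^{d-1}d\varrho\,d\varsigma(\zeta)$. Define $V_m(b)$ like $S_m(b)$, with $\zeta$ in place of $Z$, and let
$$V=\big(V_0(b_0),V_0(\lambda u^2),\zeta_1,V_1(1),\dots,\zeta_p,V_p(1)\big).$$
The prior is proportional to $He^{-|\zeta|^2/2}d\varsigma$, where
$$H=\chi(V/T)\exp\Big\{\frac\tau2V_0(b_0)^2-\sum_{m=1}^p\Phi_m\big(\zeta_m,V_m(1)\big)\Big\}.$$
Now $\chi(v)=\exp\{-1/(1-|v|^2)\}1_{|v|<1}$. The number $\tau\in\,]0,1[$ and the quadratic forms $\Phi_m$, with $I+\nabla^2\Phi_m$ positive definite, are chosen in Step 2.

On the support of the prior, $|\zeta_m|\le T$ for $m\le p$. So (\ref{tail}) gives $|f-1|\le\sqrt2/\pi+o(1)<1/2$, and $F$ lies in the restricted class. Below, $O$ and $o$ refer to $n\to\infty$ with the other parameters fixed. Constants $C$ may depend on $p$ and $g_2$, and constants $C_T$ also on $T$.

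Let $\zeta^0$ be standard normal and $\varrho^2=\zeta^{0T}\lambda\zeta^0/\Lambda$. Then $\varrho^{-2}=1+O(N^{-1/2})$, negative moments being bounded by comparison with a chi-squared variable. The vector $\zeta^0/\varrho$ has $\varsigma$-density proportional to $|\zeta|^{-d}$. Relative to its law, the prior has density proportional to
$$H\,(xe^{1-x})^{d/2},\qquad x=|\zeta|^2/d .$$
The second factor is at most one and equals $e^{-V_0(1)^2/2}+o(1)$.

At $\zeta^0$, the central limit theorem for Gaussian quadratic forms shows that the $\zeta_m$ and $V_m(\cdot)$ converge jointly to independent standard normal variables and white noises on $L^2[0,1]$. In the limit, division by $\varrho$ only replaces $V_0(b)$ by $V_0(b)-V_0(\lambda)\int b/\int\lambda$. In a finite-dimensional subspace containing $1$ and $\lambda$, this oblique projection has density proportional to $\exp\{-\frac12\int v^2+\frac12(\int v)^2\}$ on $\lambda^\perp$. The factor $e^{-V_0(1)^2/2}$ thus turns it into white noise on $\lambda^\perp$.

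The limit law under the prior is therefore this Gaussian law, reweighted by $H$. The normalising constant has a positive limit, so the relative density above is bounded. Gaussian moment bounds then give, under the prior,
\begin{equation}\label{HS}
\|\zeta^TB\zeta-\tr B\|_q\le C_T(\tr BB^T)^{1/2}
\end{equation}
for each fixed $q$.

\step{Step 2. The covariance of $w_m$.}
Put $\tilde S_m(b)=S_m(b)-\rho_mZ_m\int u^2b$ and $A=A_m(b)$. By (\ref{trace}) and (\ref{HS}), $Z_m=\zeta_m+o(1)$ and
$$\tilde S_m(b)=V_m(\lambda b)+\frac{\vt^TAU\xi}{\sqrt N}+\frac{\xi^TUAU\xi-\tr UAU\Gamma}{2\sqrt N}+o(1).$$
Thus $S_m(b)=O(1)$. Also $|\theta|_1=O(N^{-1/2}\log N)$, so the priors are regular.

Given $\zeta$, the two noise terms are centred. Their variances tend to $2\int\lambda u^2b^2$ and $\int u^4b^2$. For the second we use, for symmetric $B$,
$$\mathrm{Var}_F(\xi^TB\xi)=2(1-n^{-1})\tr(B\Gamma)^2+n^{-1}\mathrm{Var}_F(\eta^TB\eta).$$
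Their covariance is $O(\sqrt{N/n})$. The total noise variance therefore tends to $\int\beta b^2$.

It follows that $\E[w_mw_m^T]$ has a positive definite limit $\Sigma_{m,T}$. As $T\to\infty$, this converges to the matrix $\Sigma_{m,\infty}$ computed without the factor $\chi$. For $m\ge1$, in this double limit,
$$w_{m,1}=\zeta_m,\qquad\sqrt2\,w_{m,2}=\sqrt{8/15}\,\big(V_m(1)-2\rho_m\zeta_m\big)+\epsilon ,$$
where $\epsilon$ has variance $7/15$ and is uncorrelated with $(\zeta_m,V_m(1))$.

For $1\le m\le p$, the choice of $\Phi_m$ gives this pair any nondegenerate centred normal law. So $\Sigma_{m,\infty}$ can be any positive definite $\Sigma$ with $2/(\Sigma^{-1})_{22}>7/15$. Since $(P_m)_{22}\le|P_me_2|=2$, we may and do take $\Sigma_{m,\infty}=\Sigma_m$.

For $m>p$, the pair is standard normal in the limit, whatever $T$ is. Then $\tr B_m\Sigma_{m,T}B_m^T=3+c_m^2$ and $\tr\Sigma_{m,T}^{-1}=3+2c_m^2$. Hence $\cJ_m(\Sigma_{m,T})=3c_m^2$.

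For $m=0$,
$$2\Sigma_{0,\infty}=I-\frac{aa^T}{1-\beta_1}+\tau'e_2e_2^T,\qquad a_j=\int\lambda^2g_j,\qquad\tau'=\frac{\tau}{1-\tau}\int\lambda^2b_0^2 .$$
Choose $\tau$ so that $\tau'=(\sigma^2+\sqrt{\beta_2})/\beta_1-1+\sigma^2/(1-\beta_1)$, which is positive. If $g_2\to g_*$ in $L^2$, then $g_1\to1$ and $a\to(1-\beta_1,-\sigma)^T$. Therefore $\Sigma_{0,\infty}\to\Sigma_0$.

\step{Step 3. Integration by parts on $\mathcal E$.}
Let $\xi_k'=n^{-1/2}\sum_i\varphi_k(X_i)/f(X_i)$ for $k\ge1$. Given $\zeta$, these variables are centred, their covariance operator is bounded, and $\E_F[\xi_k\xi_l']=\delta_{kl}$. The finite expansion $f\cdot(\varphi_k-\theta_k)=\sum_{j\ge1}\Gamma_{kj}\varphi_j$ gives
\begin{equation}\label{xi}
\xi_k=\textstyle\sum_{j\ge1}\Gamma_{kj}\xi_j' .
\end{equation}
The summands of $\xi'-\xi$ have coordinates bounded by $C|\theta|_1$ and covariance of norm at most $C|\theta|_1^2$. So the first two bounds of Lemma \ref{lem1}.b) hold, with an extra factor $|\theta|_1$, when one factor $\xi$ is replaced by $\xi'-\xi$. The centring becomes $\tr B(I-\Gamma)$.

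The posterior is proportional to $\mathsf p\,d\varsigma$, where $\mathsf p=He^{-|\zeta|^2/2}\prod_if(X_i)$. Derivatives are now taken in $\zeta$, with $X$ fixed, and
$$\nabla\log\mathsf p=\nabla\log H+\lambda^{1/2}U^{-1}\xi'-\zeta .$$
Define
$$\nu=\frac{U^2\zeta}{\zeta^TU^2\lambda\zeta},\quad
\kappa=\sqrt{N/2}\,\big(\dv\nu+\nu^T\nabla\log\mathsf p\big),\quad
\Psi=\kappa\nabla V_0(\lambda)-\nabla\log H .$$
The denominator of $\nu$ is at least $N/C$ on the support of the prior, because $|V_0(\lambda u^2)|\le T$. Since $\chi|\nabla\log\chi|^q$ is bounded for every $q$, we have $\nabla\log H=O(1)$. By (\ref{HS}) and Lemma \ref{lem1}, $\nu=O(N^{-1/2})$ and $\kappa=O(1)$.

A smooth field that is tangent to all dilates of $\mathcal E$ has a divergence with zero $\varsigma$-integral. To see this, integrate the divergence against a function of $\varrho$. For any smooth field $v$, which may depend on $X$, the field $\mathsf p\{v-(v^T\lambda\zeta)\nu\}$ is tangent in this sense. Hence
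\begin{equation}\label{ibp}
\E\big[\dv v+v^T(\lambda^{1/2}U^{-1}\xi'-\zeta)-v^T\Psi-\nu^T\nabla(v^T\lambda\zeta)\,\big|\,X\big]=0 .
\end{equation}

By the form of $H$,
$$\Psi=\sum_{m=1}^pa_me_m+\sum_{m=0}^pN^{-1/2}A_m(\alpha_m)\zeta .$$
For $m\ge1$, the coefficients $a_m$ and $\alpha_m$ are random scalars. The function $\alpha_0$ is a random combination of $b_0$, $\lambda$ and $\lambda u^2$. Apart from the terms due to $\chi$,
\begin{equation}\label{coef}
(a_m,\alpha_m)=\nabla\Phi_m(\zeta_m,V_m(1)),\qquad\alpha_0=-\tau V_0(b_0)\,b_0+\kappa\lambda .
\end{equation}
By the limit law of Step 1, the coefficients due to $\chi$ have limiting $L^2$ norm at most $C/T$. For $m>p$, set $a_m=\alpha_m=0$.

\step{Step 4. The posterior mean of $R$.}
Apply (\ref{ibp}) to $v=\lambda^{1/2}M^Te_k$, for $k\le d$. By (\ref{xi}), its first two terms add up to
$$-R_k+\dv v-u_k^{-1}\sum_{j\ge1}(\Theta_{kj}-\theta_k\theta_j)\big\{u_j\vt_j+(\lambda_k-\lambda_j)\xi_j'\big\}.$$
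Here
$$\dv v=\frac{1}{\sqrt n\,u_k}\sum_j\lambda_j\frac{\partial\Gamma_{kj}}{\partial\theta_j}=-\frac{\Lambda\theta_k}{\sqrt n\,u_k}+O\Big(\frac1{k\sqrt N}\Big).$$
The main term cancels $u_k^{-1}\theta_k\sum_j\theta_ju_j\vt_j$ exactly, since $|\vt|^2=\Lambda$. Next, $|\lambda_k-\lambda_j|\le2|u_k-u_j|$. So the term $u_k^{-1}\theta_k\sum_j\theta_j(\lambda_k-\lambda_j)\xi_j'$ has, given $\zeta$, $L^q$ norm at most $C|\theta_k|$. These terms form a vector that is $o(1)$.

The last terms of (\ref{ibp}) form the derivative of $M\lambda\vt$ along $\nu$. This is $O(N^{-1/2})$, because the proof of Lemma \ref{lem1}.a) also bounds the derivative of $M$ in the direction $U^2\theta$. We conclude that $\E[R+r\,|\,X]=0$ for a vector
$$r=\Theta\vt+r'+M\lambda^{1/2}\Psi+o(1),\qquad r_k'=\frac1k\sum_{j\ne k}(j-k)\Theta_{kj}(\vt_j+\omega_{kj}\xi_j'),$$
where $\omega_{kj}=(\lambda_k-\lambda_j)/(u_j-u_k)\in[0,2]$.

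To evaluate $r$, fix $p'\ge p$ and put
$$\tilde V_m(b)=\big\{\zeta^TA_m(b)\lambda^{1/2}Z-\tr\lambda A_m(b)\big\}/(2\sqrt N).$$
If a band matrix $B$ of fixed width has zero diagonal and $\|B\|\to0$, then $N^{-1/2}y^TBy'=o(1)$ for $y,y'\in\{\zeta,Z\}$. This follows from (\ref{HS}), Lemma \ref{lem1} and $\theta_m=O(N^{-1/2})$. It allows us to commute $\lambda^{1/2}$ with $A_m(b)$ in such forms. We treat the three parts of $r$ in turn.

(i) The $k$th coordinate of $\sqrt2\,\Theta\vt$ is $\sum_{m\ge1}\theta_m(A_m(1)\vt)_k+\sum_j\theta_{k+j}\vt_j$. This is a quadratic form in $\zeta$ with at most one diagonal term, and each monomial occurs boundedly often. Since $|\theta_l|\le C|\zeta_l|/(l\sqrt N)$, (\ref{HS}) bounds the squared norm of the terms with $m>p'$ by $C_T/(Np')$, and that of the second sum by $C_T/(Nk)$. Summing over $k$ and using (\ref{rho}), we get
$$\Theta\vt=\sum_{m=1}^{p'}\rho_mZ_mN^{-1/2}A_m(1)\vt$$
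with an error of norm at most $C_T/\sqrt{p'}+o(1)$.

(ii) The same argument gives $\|r_k'\|_q\le C_T/k$; for the noise part, use $\sum_j(j-k)^2\Theta_{kj}^2\le C$. For fixed $m$, we have $\omega_{mj}=u_j+u_m$ when $j\le d$. Using (\ref{rho}) and replacing $\xi'$ by $\xi$, we get
$$r_m'=\rho_mN^{-1/2}\vt^TA_m(1)Z+o(1)=2\rho_m\tilde V_m(1)+o(1).$$

(iii) We have $|(M'x)_k|\le C|x|/k$, and each fixed coordinate of $M'x$ is given by (\ref{row}). With (\ref{lln}), this yields
$$M\lambda^{1/2}\Psi=\sum_{m=1}^p\Big(a_m+2\rho_m\int\lambda\alpha_m\Big)e_m+\sum_{m=0}^pN^{-1/2}A_m(\alpha_m)\vt+o(1).$$

In particular $r=O(1)$, so $\cG$ is bounded.

We next replace $\vt$ by the statistic $\lambda Z$. Let $y=\vt-\lambda Z=U^2R$, and let $x$ be a unit vector depending on $X$. Apply (\ref{ibp}) to $v=(x^Ty)\lambda^{1/2}M^TU^2x$. Since $|\nabla(x^Ty)|\le1$, we obtain
$$\E[(x^Ty)^2|X]\le\E\big[\,|x^Ty|\,|r|+C(1+|\zeta|/\sqrt N)\,\big|\,X\big].$$
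Hence $\|\E[yy^T|X]\|=O(1)$. By the Cauchy--Schwarz inequality, $N^{-1/2}\E[cy|X]=o(1)$ for every random scalar $c=O(1)$. Write a hat for the posterior mean. Then (i)--(iii) give
\begin{equation}\label{post}
-\hat R=\sum_{m=0}^{p'}D_m\big(\lambda(\hat\alpha_m+\rho_mZ_m)\big)+\sum_{m=1}^{p'}\Big(\hat a_m+2\rho_m\E[\tilde V_m(1)|X]+2\rho_m\int\lambda\hat\alpha_m\Big)e_m ,
\end{equation}
with an error of $L^2$ norm at most $C_T/\sqrt{p'}+o(1)$.

\step{Step 5. The coefficients in (\ref{post}).}
Write $\equiv$ for equality of posterior means up to $o(1)$. We have
$$U^2(\lambda^{1/2}U^{-1}\xi'-\zeta)=\lambda^{1/2}Z-\zeta+\lambda^{1/2}U(\xi'-\xi).$$
Apply (\ref{ibp}) to $v=N^{-1/2}U^2A_m(b)\zeta$ and to $v=N^{-1/2}U^2A_m(b)\lambda^{1/2}Z$. In both cases the last term of (\ref{ibp}) is $O(N^{-1/2})$. Up to $o(1)$, the products $v^T\Psi$ are $2\int u^2b\alpha_m$ and $2\int\lambda u^2b\alpha_m$. The term with $\xi'-\xi$ is $o(1)$ in the first case. In the second it is $-2\rho_mZ_m\int\lambda u^2b+o(1)$, by Step 3 and (\ref{trace}). Therefore
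\begin{equation}\label{scal}
\tilde V_m(b)-V_m(b)\equiv\int u^2b\alpha_m,\qquad\tilde S_m(\lambda b)-\tilde V_m(b)\equiv\int\lambda u^2b\alpha_m .
\end{equation}
Adding the two relations gives
\begin{equation}\label{scal2}
V_m(b)+\int\beta b\alpha_m\equiv\tilde S_m(\lambda b).
\end{equation}

For $m\ge1$, take $b=1$ and insert (\ref{coef}). The coefficient of $V_m(1)$ is $1+\beta_1\partial_2^2\Phi_m>0$, with $\Phi_m=0$ for $m>p$. Also $\zeta_m\equiv Z_m$. So the posterior mean of $V_m(1)$ is a fixed linear function of $w_m$. By (\ref{coef}) and (\ref{scal}), so are those of $a_m$, $\alpha_m$ and $\tilde V_m(1)$.

For $m=0$, take $b=b_0$ and $b=\lambda$, and recall that $V_0(\lambda)=0$. Then (\ref{scal2}) is a linear system for the posterior means of $V_0(b_0)$ and $\kappa$. Its determinant is
$$\Big(1-\tau\int\beta b_0^2\Big)\int\beta\lambda^2+\tau\Big(\int\beta b_0\lambda\Big)^2>0 .$$
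The functions $\lambda b_0$ and $\lambda^2$ span the same space as $g_1$ and $g_2$. Hence the right sides are linear in $w_0$, and $D_0(\lambda\hat\alpha_0)$ is a combination of the columns of $J_0$.

These conclusions hold up to $o(1)$ and, for $m\le p$ only, up to the terms due to $\chi$. Thus there are constant $2\times2$ matrices $C_m$ such that $\delta=\sum_{m\le p'}J_mC_mw_m$ satisfies
$$\limsup_n\|\hat R-\delta\|_2\le C/T+C_T/\sqrt{p'},$$
where $C$ and $C_T$ do not depend on $p'$.

\step{Step 6. Conclusion.}
Since $R_k=0$ for $k>d$, we have $\cG=2\E[\delta^TR]-\E|\delta|^2+\|\hat R-\delta\|_2^2$. All moments of $w_m$ and $J_m$ are bounded, and so is $\cG$. By truncation and (\ref{cs}), formula (\ref{key}) therefore extends to $\phi_m(w)=C_mw$. With $\Sigma=\Sigma_{m,T}$, its $m$th term tends to
$$\tr\big(2B_m\Sigma C_m^T-C_m\Sigma C_m^T-2C_m\big).$$
This is largest for $C_m=B_m-\Sigma^{-1}$, where it equals $\cJ_m(\Sigma)$. Letting $p'\to\infty$, we obtain
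$$\limsup_n\cG\le\sum_{m=0}^p\cJ_m(\Sigma_{m,T})+3\sum_{m>p}c_m^2+C/T^2 .$$
Let $T\to\infty$, then $g_2\to g_*$ in $L^2$, and then $p\to\infty$. By Step 2, the right side tends to $\sum_{m\ge0}\cJ_m(\Sigma_m)=\gamma(Q)$.\done

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Allard, T. (2025). Metric entropy and minimax risk of ellipsoids with an application to Pinsker's theorem. arXiv:2510.22441.
\item Bickel, P.J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. \textit{Ann. Statist.} 9, 1301--1309.
\item Brown, L.D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. \textit{Ann. Math. Statist.} 42, 855--903.
\item Efromovich, S. (2001). Second order efficient estimating a smooth distribution function and its applications. \textit{Methodol. Comput. Appl. Probab.} 3, 179--198.
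\item Fan, K. (1953). Minimax theorems. \textit{Proc. Natl. Acad. Sci. USA} 39, 42--47.
\item Gill, R.D., Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \textit{Bernoulli} 1, 59--79.
\item Golubev, G.K., Levit, B.Y. (1996). On the second order minimax estimation of distribution functions. \textit{Math. Methods Statist.} 5, 1--31.
\item Kol\'a\v cek, J., Karunamuni, R.J. (2012). A generalized reflection method for kernel distribution and hazard functions estimation. \textit{J. Appl. Probab. Statist.} 6, 73--85.
\item Lafaye de Micheaux, P., Ouimet, F. (2020). A study of seven asymmetric kernels for the estimation of cumulative distribution functions. arXiv:2011.14893.
\item Levit, B.Y. (1980). On the second order asymptotically minimax estimates. \textit{Teor. Veroyatnost. i Primenen.} 25, 561--576.
\item Mombeni, H.A., Mansouri, B., Akhoond, M.R. (2021). Asymmetric kernels for boundary modification in distribution function estimation. \textit{REVSTAT} 19, 463--484.
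\item Nadaraya, E.A. (1964). Some new estimates for distribution functions. \textit{Theory Probab. Appl.} 9, 497--500.
\item Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. \textit{Probl. Inf. Transm.} 16, 120--133.
\item Schuster, E.F. (1985). Incorporating support constraints into nonparametric estimators of densities. \textit{Comm. Statist. Theory Methods} 14, 1123--1136.
\item Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \textit{Ann. Statist.} 9, 1135--1151.
\item Tenreiro, C. (2013). Boundary kernels for distribution function estimation. \textit{REVSTAT} 11, 169--190.
\item Tenreiro, C. (2015). A note on boundary kernels for distribution function estimation. arXiv:1501.04206.
\end{list}

\end{document}
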